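# Mesh-independent generalization bounds for unfolded exit wave reconstruction: exponential growth in depth under weak regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atwi and Berkels bounded the generalization error of an unfolded proximal gradient network for exit wave reconstruction. Their bound is proportional to the number $N$ of pixels. The factor $\gamma^L$ by which $L$ layers can amplify a perturbation enters it only through a logarithm. We study how far $N$ can be removed when the microscope is fixed and the mesh is refined. We consider noiseless images of bounded waves that are band-limited to a circular aperture with $r$ frequencies, a fixed initial vector, unit steps, and an $\ell_1$ weight $\lambda\le1$. With $m$ samples, the generalization error is at most $\min\{\gamma^{\beta L},1/\lambda\}/\sqrt m$ on every mesh, up to a polynomial factor in $L$. Conversely, take any focal series with pure phase transfer functions and a coordinate initial vector. If $N\ge C\lambda^{-2}$ and $\Lambda=\min\{\gamma^L,1/\lambda\}$ exceeds a fixed polynomial in $L$, then for some distribution the error is at least $\min\{1,\Lambda^\alpha/\sqrt m\}$, again up to a polynomial factor. Both $\alpha$ and $\beta$ are $1-\Theta(1/r)$. A guarantee that is uniform in the mesh and the weight therefore needs $\gamma^{(2-\Theta(1/r))L}$ samples, whereas polynomially many suffice for the linear forward model.

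**Keywords:** phase retrieval; TEM imaging; deep unfolding; mesh independence; generalization error; lower bounds.

## 1. Introduction

An electron microscope records the intensity of a wave, but not its phase. Exit wave reconstruction recovers the wave from several differently focused images [6, 7]. The wave is a function on a continuous domain, and the pixel grid only serves to compute with it. The objective aperture transmits a bounded range of frequencies. On a fixed field of view, the images therefore depend on a fixed number of Fourier coefficients, however fine the grid is.

Following the idea of LISTA [9], Atwi and Berkels [1] unfolded $L$ proximal gradient steps for this problem into a network with a learned unitary dictionary. For $N$ pixels, $K$ images and $m$ samples, they obtained a generalization bound of order $(1+\sqrt K)N\sqrt{L/m}$. Their proof uses a perturbation bound of order $\gamma^L$, where $\gamma>1$ depends on the image amplitude and the smoothing. They ask whether this growth is inherent in the nonlinear forward model, and suggest that strong $\ell_1$ regularization might offset it. Their bound diverges under mesh refinement. We ask what can be proved if $N$ is not allowed to appear.

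The bounds for linear forward models in [4, 12] also depend on the number of parameters; see [5] for a survey. Shultzman et al. [13] showed that thresholding can reduce Rademacher complexity, and Xu et al. [16] study the consistency of an unrolled network across grids. For generic networks, norm-based upper and lower bounds involve a product of weight norms [3, 8]. Here the learned weights are unitary, so any amplification must come from the forward model. We know of no earlier mesh-independent bound, upper or lower, for the network of [1].

We borrow three tools from the theory of shallow networks: Maurey's sampling argument [11], its stratified version due to Makovoz [10], and Barron's representation of Fourier modes by ridge functions [2]. That theory, in the sharp form of Siegel and Xu [14], also explains the shape of our exponents. Our contribution is to find a wide shallow network inside the unfolded iteration, and to show that the phaseless data term amplifies its output by essentially the full factor $\gamma^L$.

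We work with bounded band-limited waves, noiseless images, unit steps and an $\ell_1$ weight $0<\lambda\le1$. Put $\Lambda=\min\{\gamma^L,1/\lambda\}$. Theorems 1 and 2 give
$$
c\min\Big\{1,\frac{(\Lambda/L^{51})^{\alpha}}{\sqrt m}\Big\}\le\sup_{\text{distributions}}\mathbb E\sup_h\big(\mathcal L(h)-\hat{\mathcal L}(h)\big)\le CL^C\,\frac{\min\{\gamma^{\beta L},1/\lambda\}}{\sqrt m}.
$$
For an aperture with $r$ frequencies, $1-\alpha$ and $1-\beta$ are both of order $1/r$. The upper bound holds on every mesh. The lower bound holds for every focal series with pure phase transfer functions, provided that the initial vector is a coordinate vector, $\Lambda\ge CL^{51}$ and $N\ge C\lambda^{-2}$.

## 2. Forward Model and Unrolled Network

### 2.1 Imaging with a Finite Aperture

Let $\Omega\subset\mathbb Z^2$ consist of the lattice points in a centered disc of radius at least one, and let $r=|\Omega|$. We sample the unit torus on an $n\times n$ grid, where $n$ is even and exceeds the diameter of the disc, and put $N=n^2$.

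Let $e_k$ be the plane wave of frequency $k$. We identify a wave with its vector of Fourier coefficients and give images the mean-square norm, so that the $e_k$ are orthonormal. Let $P$ be the orthogonal projection onto $V=\operatorname{span}\{e_k:k\in\Omega\}$.

For transfer functions $w_1,\dots,w_K$ with $|w_j|\le1$ and a smoothing parameter $\delta>0$, the measurements are
$$
g_j=\sqrt{|A_j\psi|^2+\delta^2}-\delta,\qquad A_j\psi=\sum_{k\in\Omega}w_j(k)\psi_ke_k .
$$
Defocus and other coherent aberrations correspond to $|w_j|=1$ on $\Omega$.

**Definition 1.** Fix $a>0$. A wave is *admissible* if $\psi\in V$, $\|\psi\|\le a$, and $|A_j\psi|\le a$ at every pixel for all $j$. A distribution is admissible if it is supported on admissible waves, paired with their measurements. We put
$$
\gamma=\sqrt{a^2+\delta^2}\,/\,\delta .
$$

This is the largest value that the constant $1+\|g\|_\infty/\delta$ of [1] can take on admissible data. Throughout, $c$, $C$ and implied constants depend only on $\Omega$, $a$ and $\delta$.

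### 2.2 The Unrolled Network

Let $y_j=g_j+\delta$ and $\phi(t)=t/\sqrt{|t|^2+\delta^2}$. The negative gradient of the data term of [1] is the map $G:V\to V$ given by
$$
G(v)=\frac1K\sum_{j=1}^KA_j^*\big(y_j\,\phi(A_jv)-A_jv\big).
$$
In our normalization, step size one satisfies [1, Assumption 1], and we use it throughout. Let $S_\lambda$ denote complex soft thresholding. For a unitary dictionary $\Phi$ and a fixed unit vector $\psi^0$, the network computes
$$
z_0=\psi^0,\qquad z_{\ell+1}=S_\lambda\big(z_\ell+B^*G(Bz_\ell)\big),\qquad B=P\Phi. \tag{2.1}
$$

Let $\sigma$ be the projection onto the ball of radius $1+a$. The class $\mathcal H_2^L$ consists of the maps $g\mapsto\sigma(\Psi z_L)$ with $\Phi,\Psi$ unitary, and $\mathcal H_1^L$ is the subclass with $\Psi=\Phi$. The loss is $\|h(g)-\psi\|$. Its expectation is $\mathcal L(h)$, and its mean over $m$ independent samples is $\hat{\mathcal L}(h)$.

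## 3. Preliminaries

We will also run (2.1) with an arbitrary contraction $B$ into $V$ and a separate threshold in each coordinate. We call this a *reduced network*.

**Lemma 1.** *For an admissible wave, $G(0)=0$, and both $G$ and each layer of a reduced network are $\gamma$-Lipschitz. Starting from a unit vector, we have, for $\ell\le L$,*
$$
\|z_\ell\|\le R,\qquad\|G(Bz_\ell)\|\le R,\qquad R:=1+(L+1)\gamma\delta .
$$

*Proof.* The real Jacobian of $\phi$ is symmetric with spectrum in $[0,1/\delta]$, and $y_j\le\gamma\delta$. Hence $DG$ is symmetric with spectrum in $[-1,\gamma-1]$, and $I+B^*DG\,B$ has spectrum in $[0,\gamma]$. Thresholding is nonexpansive and fixes zero, which gives the Lipschitz bounds.

Next, write $G(v)=-Qv+G_1(v)$ with $0\preceq Q\preceq I$ and $\|G_1\|\le\gamma\delta$. Then $\|z_{\ell+1}\|\le\|z_\ell\|+\gamma\delta$ and $\|G(v)\|\le\|v\|+\gamma\delta$. ∎

**Lemma 2.** *Let $0<\lambda\le1$. Consider a reduced network with matrix $B_0$, started at $(1,0,\dots,0)$, whose thresholds are $k_i\lambda$ with positive integers $k_i$, the first of which is $1$. Suppose that $\|B_0z_\ell\|\le a+1$ for $\ell\le L$ on some set of admissible waves.*

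*If $N\ge\sum_ik_i^2+C\lambda^{-2}$, there is a unitary $\Phi$ for which (2.1), started at $(1,0,\dots,0)$, produces the same vectors $Bz_\ell$ and norms $\|z_\ell\|$ on these waves.*

*Proof.* Replace the column $b_i$ by $k_i^2$ copies of $b_i/k_i$, each with threshold $\lambda$. Since $S_\lambda(t/k)=S_{k\lambda}(t)/k$, this preserves $B_0z_\ell$, $\|z_\ell\|$ and $B_0B_0^*$.

Write $I_V-B_0B_0^*$ as a sum of at most $r$ terms $bb^*$ with $\|b\|\le1$. Split each $b$ in the same way into columns of norm at most $\lambda/(\gamma(a+1))$, and append these $O(\lambda^{-2})$ columns. Their inputs never exceed $\lambda$, so their coordinates stay zero.

Finally, append zero columns. The resulting matrix $B$ satisfies $BB^*=I_V$, so it equals $P\Phi$ for some unitary $\Phi$. ∎

We also use Dudley's bound in the following form [15, Theorem 2.14.1]. If the loss functions are bounded by $b$ and have covering numbers $\mathcal N_\infty(\varepsilon)$ in the supremum norm, then
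$$
\mathbb E\sup_h|\mathcal L(h)-\hat{\mathcal L}(h)|\le\frac{C}{\sqrt m}\int_0^b\sqrt{1+\log\mathcal N_\infty(\varepsilon)}\,d\varepsilon. \tag{3.1}
$$

## 4. Exponential Growth of the Generalization Error

**Assumption 1.** We have $|w_j|=1$ on $\Omega$ for all $j$, $\psi^0=(1,0,\dots,0)$, and $0<\lambda\le1$.

This assumption is in force throughout the section. Call a frequency *even* if its first component is even, and call a wave even if it contains only even frequencies. Let $E$ contain one element of each pair $\pm k$ of nonzero even frequencies in $\Omega$, and put $d=|E|$. In each row of $\Omega$, at least a third of the points are even. Hence $d\ge(r-3)/6\ge r/15$. We abbreviate $e_{(0,0)}$ by $e_0$ and $e_{(1,0)}$ by $e_1$.

The construction has three parts. A *source* column probes the images with a faint plane wave. Many *memory* columns respond to the result and decide whether to excite $e_1$. An *amplifier* column then multiplies this excitation by about $\gamma$ per layer, until it saturates. All data waves are even, which prevents any other excitation of $e_1$.

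Let $\Lambda=\min\{\gamma^L,1/\lambda\}$. Let $q\ge2$ be an integer and $M=M_0qL$, and suppose that
$$
q^{d/2}M^{51}\le\Lambda. \tag{4.1}
$$
Here $M_0$ is a sufficiently large integer depending only on $\Omega,a,\delta$. The constants below do not depend on $M_0$, so factors $Cq$ and $CL$ can be absorbed into $M$.

Choose an integer multiple $\lambda_*$ of $\lambda$ in $[1/\Lambda,2/\Lambda]$, and put
$$
\varepsilon=M^{-11},\qquad\theta=M^{15}\lambda_*,\qquad\kappa=M^3\lambda_*,\qquad J=dq^2,\qquad \mathcal I=\{0,\dots,q-1\}^E .
$$
For $x\in\mathcal I$, define the admissible even wave
$$
\psi_x=a\Big(1-\varepsilon\sum_{k\in E}x_k\Big)e_0+a\varepsilon\sum_{k\in E}x_ke_k .
$$

Let $\omega=e^{2\pi i/q}$. Put $\chi(j)=\omega^j$ for $j\ge0$ and $\chi(j)=0$ for $j<0$. The second differences $\Delta_\nu=\chi(\nu)-2\chi(\nu-1)+\chi(\nu-2)$ satisfy $|\Delta_\nu|\le4$. Summing twice gives
$$
\omega^j=\sum_{\nu=0}^J\Delta_\nu\,(j-\nu+1)_+\qquad(0\le j\le J). \tag{4.2}
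$$

**Definition 2.** Given $f:\mathcal I\to\{-1,0,1\}$, write $f(x)=\sum_{u\in\mathcal I}\hat f(u)\omega^{u\cdot x}$, so that $\|\hat f\|_2\le1$. Let $c_1=a^2/(2\gamma\delta^2)$. The reduced network of $f$ has the following columns.

- The source is $\varepsilon e_0$, with threshold $\lambda$ and initial value $1$.
- For $u\in\mathcal I$ and $0\le\nu\le J$, there is a memory column $b_{u,\nu}+\mu_{u,\nu}e_1$, with threshold $J\theta$ and initial value $0$, where
$$
b_{u,\nu}=\frac\theta\varepsilon\Big(\frac{J+1-\nu}{\gamma-1}\,e_0+\frac1{c_1\varepsilon}\sum_{k\in E}u_ke_k\Big),\qquad\mu_{u,\nu}=M^{-12}\Delta_\nu\hat f(u).
$$
- The amplifier is $\sqrt{1-\varepsilon}\,e_1$, with threshold $\lambda_*$ and initial value $0$.

Let $B_e$ have the columns $\varepsilon e_0$ and $b_{u,\nu}$, and give $\mu$ a zero in the source coordinate. There are at most $q^dM^2$ memory columns, and $\|b_{u,\nu}\|\le\theta M\varepsilon^{-2}$. By (4.1), the $b_{u,\nu}$ together have Frobenius norm at most $2q^{d/2}M^{39}/\Lambda\le\varepsilon$. Thus
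$$
\|B_e\|\le2\varepsilon,\qquad\|\mu\|\le\varepsilon,\qquad\lambda\le\varepsilon^2 .
$$
The whole matrix has squared norm at most $9\varepsilon^2+1-\varepsilon\le1$, so it is a contraction.

Let $\zeta_\ell$ collect the source and memory coordinates, and let $s_\ell$ be the amplifier coordinate. With $S$ denoting thresholding at the levels above, the iteration reads
$$
\begin{aligned}
&v_\ell=B_e\zeta_\ell+t_\ell e_1,\qquad t_\ell=\mu^\top\zeta_\ell+\sqrt{1-\varepsilon}\,s_\ell,\qquad p_\ell=\langle G(v_\ell),e_1\rangle,\\
&\zeta_{\ell+1}=S\big(\zeta_\ell+B_e^*G(v_\ell)+\bar\mu\,p_\ell\big),\qquad s_{\ell+1}=S_{\lambda_*}\big(s_\ell+\sqrt{1-\varepsilon}\,p_\ell\big).
\end{aligned}\tag{4.3}
$$
We compare it with the iteration
$$
\zeta^\circ_0=\zeta_0,\qquad \zeta^\circ_{\ell+1}=S\big(\zeta^\circ_\ell+B_e^*G(B_e\zeta^\circ_\ell)\big),
$$
which depends on the data wave $\psi_x$ but not on $f$. Call $f$ *good* if
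$$
|\mu^\top\zeta^\circ_\ell-\ell\kappa f(x)|\le\lambda_*/M\qquad\text{for all }x\in\mathcal I,\ \ell\le L.
$$

**Lemma 3.** *We have $\|\zeta^\circ_\ell-\zeta_0\|\le CL\varepsilon^2$ for $\ell\le L$. For every $T\subset\mathcal I$, the function that vanishes off $T$ and has independent uniform signs on $T$ is good with probability at least $1-1/M$.*

*Proof.* As long as $\|\zeta_\ell^\circ\|\le2$, the input $B_e^*G(B_e\zeta^\circ_\ell)$ has norm at most $8\gamma\varepsilon^2$. The norm of the memory part grows by at most this much per step. The source coordinate moves by at most $8\gamma\varepsilon^2+\lambda$. The first claim follows by induction, and it gives
$$
\|B_e\zeta^\circ_\ell-\varepsilon e_0\|\le CL\varepsilon^3. \tag{4.4}
$$

Multiplying $A_j$ by a unimodular constant changes neither $g$ nor $G$, so we may assume $w_j(0)=1$. Taylor expansion gives, uniformly on the grid,
$$
y_j=\gamma\delta+\frac{a^2\varepsilon}{\gamma\delta}\sum_{k\in E}x_k\big(\operatorname{Re}(w_j(k)e_k)-1\big)+O(\varepsilon^2q^2). \tag{4.5}
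$$
Since $E\cap(-E)=\emptyset$ and $|w_j|=1$, it follows that
$$
\langle G(\varepsilon e_0),e_0\rangle=\varepsilon\big(\gamma-1+O(\varepsilon q)\big),\qquad
\langle G(\varepsilon e_0),e_k\rangle=\varepsilon\big(c_1\varepsilon x_k+O(\varepsilon^2q^2)\big)\quad(k\in E).
$$
Combining this with (4.4), we obtain
$$
\big|b_{u,\nu}^*G(B_e\zeta^\circ_\ell)-\theta(J+u\cdot x-\nu+1)\big|\le C\theta\varepsilon(q^3+ML)\le\theta\varepsilon M^3 .
$$

With the constant positive input $\theta(J+u\cdot x-\nu+1)$ and threshold $J\theta$, this coordinate would equal $\ell\theta(u\cdot x-\nu+1)_+$ after $\ell$ steps. Thresholding is nonexpansive, so its actual value differs from this by at most $\theta\varepsilon M^4$. By (4.2),
$$
\mu^\top\zeta^\circ_\ell=\ell\kappa f(x)+M^{-12}\sum_u\hat f(u)\,\mathcal E_u,\qquad|\mathcal E_u|\le\theta\varepsilon M^6,
$$
where $\mathcal E_u$ depends on $x$ and $\ell$ but not on $f$.

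By Parseval's identity, the last sum equals $\sum_{x'}f(x')\check{\mathcal E}_{x'}$, where $\|\check{\mathcal E}\|_2\le\theta\varepsilon M^6$. By Hoeffding's inequality, its modulus exceeds $\theta\varepsilon M^7$ with probability at most $4e^{-M^2/4}$. Now $M^{-12}\theta\varepsilon M^7=\lambda_*/M$, and a union bound over the $q^dL$ pairs $(x,\ell)$ completes the proof. ∎

**Lemma 4.** *Let $f$ be good and let the data wave be $\psi_x$. Then, for $\ell\le L$,*
$$
\|\zeta_\ell-\zeta_0\|\le CL\varepsilon,\qquad|t_\ell|\le a+O(1/M),\qquad t_L=af(x)+O(1/M).
$$

*Proof.* Translation by half a period in the first direction preserves the grid and each $y_j$. Hence $G$ maps even waves to even waves, and Lemma 1 gives $|p_\ell|\le\gamma|t_\ell|$. By (4.3),
$$
\|\zeta_{\ell+1}-\zeta^\circ_{\ell+1}\|\le(1+4\gamma\varepsilon^2)\|\zeta_\ell-\zeta^\circ_\ell\|+3\gamma\varepsilon|t_\ell| .
$$
Consequently,
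$$
\|\zeta_\ell-\zeta^\circ_\ell\|\le CL\varepsilon\max_{k<\ell}|t_k|,\qquad
|\mu^\top\zeta_\ell-\ell\kappa f(x)|\le\frac{\lambda_*}M+\varepsilon\max_{k<\ell}|t_k|. \tag{4.6}
$$
The first claim thus follows from the second and Lemma 3.

*The case $f(x)=0$.* We show by induction that $s_\ell=0$ and $|t_\ell|\le2\lambda_*/M$. This holds for $\ell=0$. If it holds up to $\ell$, then $|p_\ell|\le\lambda_*$, so $s_{\ell+1}=0$. The bound on $t_{\ell+1}$ then follows from (4.6).

*The case $f(x)=\pm1$.* Put $F=\gamma\delta\,\phi$. Since $\phi(0)=0$ and $\phi$ has bounded second derivatives,
$$
|\phi(t+t')-\phi(t)-\phi(t')|\le C|t||t'|.
$$
Apply this to $A_jB_e\zeta_\ell$ and $t_\ell A_je_1$. The even wave alone contributes nothing to $p_\ell$. Since $|A_je_1|\equiv1$, we have $\phi(t_\ell A_je_1)=\phi(t_\ell)A_je_1$. Moreover, $\|B_e\zeta_\ell\|\le2\varepsilon R\le\varepsilon M$ by Lemma 1. Together with (4.5), this gives
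$$
p_\ell=F(t_\ell)-t_\ell+O(\varepsilon M|t_\ell|).
$$
Thresholding changes the amplifier coordinate by at most $\lambda_*$. Hence (4.3) and (4.6) yield
$$
|t_{\ell+1}-F(t_\ell)-\kappa f(x)|\le2\lambda_*+C\varepsilon M\max_{k\le\ell}|t_k|. \tag{4.7}
$$

Define the increasing real sequence $t^\circ_0=0$, $t^\circ_{\ell+1}=F(t^\circ_\ell)+\kappa$. We claim that
$$
|f(x)t_\ell-t^\circ_\ell|\le\rho_\ell\,t^\circ_\ell,\qquad\rho_\ell=4\ell M^{-3}\le M^{-2}.
$$
Suppose this holds up to $\ell$. Since $t^\circ_{\ell+1}\ge\kappa=M^3\lambda_*$, the right side of (4.7) is at most $3M^{-3}t^\circ_{\ell+1}$. The identity $\|DF(t)\|=\gamma\delta/\sqrt{|t|^2+\delta^2}$ gives
$$
|F(f(x)t_\ell)-F(t^\circ_\ell)|\le\frac{\rho_\ell}{1-\rho_\ell}F(t^\circ_\ell)\le(\rho_\ell+M^{-3})\,t^\circ_{\ell+1}.
$$
As $F$ is odd, the claim follows for $\ell+1$.

It remains to estimate $t^\circ_\ell$. The function $F$ is concave on $[0,\infty)$, with $F(a)=a$ and $F'(a)=\gamma^{-2}$. Hence $t^\circ_\ell\le a+C\kappa=a+O(1/M)$. For the reverse inequality, use the identity
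$$
F(t)^{-2}-a^{-2}=\gamma^{-2}(t^{-2}-a^{-2})\qquad(t>0).
$$
Since $t^\circ_1=\kappa\ge M^3\gamma^{-L}$ and $t^\circ_{\ell+1}\ge F(t^\circ_\ell)$, it gives
$$
(t^\circ_L)^{-2}\le a^{-2}+\gamma^{-2(L-1)}\kappa^{-2}\le a^{-2}+\gamma^2M^{-6}.
$$
Thus $t^\circ_L=a+O(1/M)$. ∎

**Theorem 1.** *Let Assumption 1 hold, and put $\Lambda=\min\{\gamma^L,1/\lambda\}$ and $\alpha=d/(d+102)$. If $\Lambda\ge CL^{51}$ and $N\ge C\lambda^{-2}$, there is an admissible distribution such that, for every $m\ge1$,*
$$
\mathbb E\sup_{h\in\mathcal H_1^L}\big(\mathcal L(h)-\hat{\mathcal L}(h)\big)\ge c\min\Big\{1,\frac{(\Lambda/L^{51})^\alpha}{\sqrt m}\Big\}.
$$

*Proof.* Take the largest $q$ satisfying (4.1). Then $q\ge2$ and $|\mathcal I|=q^d\ge c(\Lambda/L^{51})^{2\alpha}$.

Given $T\subset\mathcal I$, Lemma 3 provides a good $f$ with $|f|=\mathbf 1_T$. Lemma 4 shows that $\|v_\ell\|\le a+1$. The squared ratios of the thresholds to $\lambda$ sum to at most
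$$
1+q^dM^2(J\theta/\lambda)^2+(\lambda_*/\lambda)^2\le C\lambda^{-2}.
$$
Lemma 2 therefore realizes the reduced network by a unitary $\Phi$. For the data wave $\psi_x$, Lemma 4 gives
$$
P\Phi z_L=af(x)e_1+O(1/M),\qquad\|z_L\|^2=1+a^2\mathbf 1_T(x)+O(1/M). \tag{4.8}
$$
In particular, $\sigma$ does not change the output. Since $\psi_x\perp e_1$ and $\|\psi_x\|=a+O(1/M)$, the loss equals
$$
\sqrt{1+a^2+a^2\mathbf 1_T(x)}+O(1/M).
$$

Now let $x$ be uniform on $\mathcal I$, with law $\pi$ and empirical law $\hat\pi$. Choose $T=\{x:\hat\pi_x<\pi_x\}$. The corresponding network satisfies
$$
\mathcal L-\hat{\mathcal L}\ge\Big(\frac{\sqrt{1+2a^2}-\sqrt{1+a^2}}2-\frac CM\Big)\|\pi-\hat\pi\|_1\ge c\,\|\pi-\hat\pi\|_1 .
$$

A centered binomial variable $Z$ of variance $s^2$ has $\mathbb EZ^4\le s^2+3s^4$. Hölder's inequality then gives $\mathbb E|Z|\ge\frac12\min\{s^2,s\}$. Apply this to $Z=m(\hat\pi_x-\pi_x)$, for which $s^2\ge m/(2|\mathcal I|)$. We obtain
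$$
\mathbb E\|\pi-\hat\pi\|_1\ge\tfrac14\min\big\{1,\sqrt{|\mathcal I|/m}\big\},
$$
which proves the theorem. ∎

The waves $\psi_x$ are weak perturbations of a plane wave and are $(d+1)$-sparse in the Fourier basis. They thus follow the sparse generative model of [1]. The proof also applies to the loss minimized over a global phase, because $|\langle\Phi z_L,\psi_x\rangle|=O(1/M)$.

For the loss that does see the global phase, no training procedure can avoid the exponential cost.

**Corollary 1.** *Under the hypotheses of Theorem 1, let $a>1$ and $m\le c(\Lambda/L^{51})^{2\alpha}$. For every rule that maps $m$ samples to a reconstruction map $\hat h$, there is an admissible distribution with*
$$
\mathbb E\,\mathcal L(\hat h)-\inf_{h\in\mathcal H_2^L}\mathcal L(h)\ge\frac{a-1}2 .
$$

*Proof.* Draw $f$ uniformly from $\{\pm1\}^{\mathcal I}$, and use the uniform distribution on the waves $f(x)\psi_x$. Their images do not depend on $f$.

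Let $U$ exchange $e_0$ and $e_1$. If $f$ is good, (4.8) shows that the network with $\Psi=U\Phi$ has risk $1+O(1/M)$. By Lemma 3, $f$ is good with probability at least $1-1/M$, and the risk is always at most $1+2a$.

A test index $x$ is absent from the sample with probability at least $1-m/|\mathcal I|$. In that case $f(x)$ is independent of the prediction, so the expected loss is at least $\|\psi_x\|$ by the triangle inequality. Averaged over $f$, the excess risk is therefore at least $(1-m/|\mathcal I|)a-1-O(1/M)$. This is at least $(a-1)/2$ for small $c$ and large $M_0$. ∎

## 5. Mesh-Independent Bound via Covering Numbers

We now drop Assumption 1 and allow any $|w_j|\le1$, any unit vector $\psi^0$ and any $\lambda\in[0,1]$. The coordinates in (2.1) interact only through the vectors $G(Bz_\ell)\in V$. We use this to describe a network by a measure on a space whose dimension does not depend on $N$.

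Let $\Theta$ be the set of tuples $\xi=(b,b',\eta,\vartheta)\in V\times V\times\mathbb C\times[0,1+R]$ with $\|b\|^2+\|b'\|^2+|\eta|^2=1$. It has dimension $D=4r+2$. Let $p=(p_0,\dots,p_{L-1})$ and $u$ consist of vectors in $V$ of norm at most $R$. Define
$$
\eta_0=\eta,\qquad\eta_{\ell+1}=S_\vartheta(\eta_\ell+b^*p_\ell).
$$

**Definition 3.** The *responses* of a finite measure $\pi$ on $\Theta$ are the following functions of $(p,u)$:
$$
\int b\,\eta_\ell\,d\pi\quad(\ell<L),\qquad\int b'\eta_L\,d\pi,\qquad\Big(\int|\eta_L-b'^*u|^2d\pi\Big)^{1/2}.
$$
The *distance* of two measures is the largest uniform difference of their responses.

Given $\Phi,\Psi$, let $b_i,b_i'$ be the columns of $B=P\Phi$ and $B'=P\Psi$, and put $\rho_i^2=\|b_i\|^2+\|b_i'\|^2+|\psi_i^0|^2$. For each $i$ with $\rho_i>0$, place mass $\rho_i^2$ at
$$
\big(b_i/\rho_i,\ b_i'/\rho_i,\ \psi_i^0/\rho_i,\ \min\{\lambda/\rho_i,1+R\}\big).
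$$
The resulting measure has total mass $2r+1$. Truncating the threshold is harmless, because every $\vartheta\ge1+R$ gives $\eta_\ell=0$ for $\ell\ge1$.

Define $z_0[p]=\psi^0$ and $z_{\ell+1}[p]=S_\lambda(z_\ell[p]+B^*p_\ell)$. By the homogeneity of thresholding, the responses of the measure are
$$
Bz_\ell[p],\qquad B'z_L[p],\qquad\|z_L[p]-B'^*u\| .
$$

**Lemma 5.** *If the measures of two networks have distance at most $\varepsilon$, their losses differ by at most $4L\gamma^L\varepsilon$ on every admissible wave.*

*Proof.* Mark the second network by tildes, and take $p_\ell=G(\tilde B\tilde z_\ell)$ and $u=\tilde B'\tilde z_L$. These vectors have norm at most $R$ by Lemma 1, and $\tilde z_\ell=\tilde z_\ell[p]$.

Put $x_\ell=z_\ell[p]$. Then $\|Bx_\ell-\tilde B\tilde z_\ell\|\le\varepsilon$ for $\ell<L$. So $x_{\ell+1}$ is within $\gamma\varepsilon$ of the image of $x_\ell$ under a layer of the first network. Lemma 1 gives $\|x_L-z_L\|\le L\gamma^L\varepsilon$.

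The components of $\Psi x_L$ and $\tilde\Psi\tilde z_L$ in $V$ differ by at most $\varepsilon$. Their components in $V^\perp$ have norms $\|x_L-B'^*B'x_L\|$ and $\|\tilde z_L-\tilde B'^*u\|$, which differ by at most $2\varepsilon$. Since $\psi\in V$ and $\sigma$ is radial, the loss is a $1$-Lipschitz function of the component in $V$ and the norm of the component in $V^\perp$. The claim follows. ∎

**Lemma 6.** *Let $\beta=1-1/(4r+4)$ and $0<\varepsilon\le1$. The measures of all networks can be divided into $\mathcal N(\varepsilon)$ classes of diameter at most $\varepsilon$, where*
$$
\log\mathcal N(\varepsilon)\le CL^C\varepsilon^{-2\beta}.
$$
*If $\lambda>0$, one can also achieve $\log\mathcal N(\varepsilon)\le CL^2\lambda^{-2}\log\big(CL/(\lambda\varepsilon)\big)$.*

*Proof.* The functions $b\eta_\ell$, $b'\eta_L$ and $Y=|\eta_L-b'^*u|$ are bounded by some $H\le CL^C$, and are $H$-Lipschitz in $(\xi,p,u)$. Let $\pi$ be the measure of a network.

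For an integer $s\ge1$, partition $\Theta$ into at most $s$ cells of diameter at most $h=CRs^{-1/D}$. From each cell $Q$ of positive mass, draw $\lceil s\pi(Q)\rceil$ independent points according to $\pi$ conditioned on $Q$. Share the mass $\pi(Q)$ equally among them. This gives an unbiased random measure $\hat\pi$ with at most $(2r+2)s$ atoms, each of mass at most $1/s$.

Fix $(p,u)$ and $t\ge1$. By Hoeffding's inequality, each real coordinate of a linear response changes by at most $CHh\sqrt{t/s}$, except with probability $2e^{-t}$.

For the last response, put $X=\int Y^2d\pi$ and $\hat X=\int Y^2d\hat\pi$. On a cell, $Y^2$ oscillates by at most $2H^2h$, and its conditional variance is at most $2H^2h^2$ times its conditional mean. Bernstein's inequality therefore gives, except with probability $2e^{-t}$,
$$
|\hat X-X|\le C\big(Hh\sqrt{Xt/s}+H^2ht/s\big).
$$
Hence
$$
\big|\sqrt{\hat X}-\sqrt X\big|\le CH(h+\sqrt h)\sqrt{t/s}.
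$$

Take $t=CL\log(eLs)$, and apply a union bound over a $1/s$-net of the pairs $(p,u)$. All responses are $CH$-Lipschitz in $(p,u)$. So some realization of $\hat\pi$ is within
$$
CL^Cs^{-(D+1)/(2D)}\sqrt{\log(es)} \tag{5.1}
$$
of $\pi$. Move its atoms to a fixed $1/s$-net of $\Theta$, and round their masses down to multiples of $s^{-3}$. This changes the responses by at most $CH/s$, and leaves at most $\exp(Cs\log(eLs))$ possible measures. Choose $s$ so that (5.1) is at most $\varepsilon/2$. Since $\beta>D/(D+1)$, the logarithms can be absorbed, and the first bound follows.

For the second bound, note that at most $s=\lceil(2r+1)(1+R)^2\lambda^{-2}\rceil$ indices have $\rho_i>\lambda/(1+R)$. All other atoms have $\eta_\ell=0$ for $\ell\ge1$. Since $\int b'b'^*d\pi=I_V$,
$$
X=\|u\|^2+\int\big(|\eta_L|^2-2\operatorname{Re}(\bar\eta_L\,b'^*u)\big)\,d\pi .
$$
Thus the linear responses and $X$ are determined by $B\psi^0$ and by the positions and masses of at most $s$ atoms. They are $CH^2s$-Lipschitz functions of these $O(s)$ real parameters in the maximum norm. Grouping the parameters to precision $\varepsilon^2/(CH^2s)$ gives the second bound. ∎

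**Theorem 2.** *Let $|w_j|\le1$, let $\psi^0$ be any unit vector, let $\lambda\in[0,1]$, and put $\beta=1-1/(4r+4)$. For every mesh as in Section 2, every admissible distribution and all $L,m\ge1$,*
$$
\mathbb E\sup_{h\in\mathcal H_2^L}\big|\mathcal L(h)-\hat{\mathcal L}(h)\big|\le CL^C\,\frac{\min\{\gamma^{\beta L},1/\lambda\}}{\sqrt m}.
$$

*Proof.* The loss is at most $1+2a$. Lemma 5 and the first bound of Lemma 6 give
$$
\log\mathcal N_\infty(\varepsilon)\le CL^C(\gamma^L/\varepsilon)^{2\beta}.
$$
Since $\beta<1$, the integral in (3.1) is at most $CL^C\gamma^{\beta L}$.

If $1/\lambda\le\gamma^{\beta L}$, the second bound of Lemma 6 gives
$$
\log\mathcal N_\infty(\varepsilon)\le CL^2\lambda^{-2}\big(L+\log(C/\varepsilon)\big),
$$
and the integral is at most $CL^{3/2}/\lambda$. ∎

We close by comparing the two theorems.

**Remark 1 (Scaling with depth).** Under Assumption 1, fix a sufficiently small accuracy. Let $m_L$ be the sample size from which on the expected generalization error stays below it, for all meshes, all $\lambda\in(0,1]$ and all admissible distributions. Theorem 1 with $\lambda=\gamma^{-L}$ and Theorem 2 give, for large $L$,
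$$
cL^{-C}\gamma^{2\alpha L}\le m_L\le CL^C\gamma^{2\beta L},\qquad 1-\frac{1530}r\le\alpha<\beta=1-\frac1{4r+4}.
$$
Hence $m_L=\gamma^{(2-\Theta(1/r))L}$. The growth is exponential even for the smallest aperture. For wide apertures, its base approaches the square of the base in the perturbation bound of [1].

**Remark 2 (The linear model).** If the complex images $A_j\psi$ are observed, then $G(v)=\frac1K\sum_jA_j^*A_j(\psi-v)$ and (2.1) is ISTA. Now $G$ and the layers are nonexpansive, and the norm bounds of Lemma 1 hold with $R=1+(L+1)a$. Section 5 uses nothing else about $G$. It therefore gives the bound $CL^C/\sqrt m$ for all $N$ and all $\lambda\in[0,1]$. Discarding the phase raises the mesh-independent sample complexity from polynomial to exponential in the depth.

**Remark 3 (Regularization).** For fixed $\lambda>0$, Theorem 2 is independent of the mesh and polynomial in $L$. In this sense regularization does offset the exponential growth, as anticipated in [1], and Theorem 1 shows that the cost $1/\lambda$ cannot be reduced below $\lambda^{-\alpha}$, up to powers of $L$.

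In the pixel basis, discretizing the penalty $\lambda_0\int|\psi|$ leads instead to $\lambda=\lambda_0/\sqrt N$. For a sufficiently large constant $\lambda_0$ and depth $L=\lceil\log_\gamma N\rceil$, both theorems apply on fine meshes. The factor $N$ in the bound of [1] can then be lowered to $N^{1/2}$, but not below $N^{\alpha/2}$, up to powers of $\log N$.

The lower bounds concern worst-case distributions with exact data, and their exponential regime requires meshes with $N\gtrsim\gamma^{2L}$. We do not claim that gradient-based training finds the dictionaries constructed here. The exact exponent for a given aperture, the optimal powers of $L$ and the effect of measurement noise remain open.
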